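# NONNEGATIVE UNBIASED VARIANCE ESTIMATION BEYOND QUADRATIC FORMS: EXISTENCE, EFFICIENCY, AND RIGIDITY IN NORMAL MIXED MODELS

Claude

*Autonomous unpublished manuscript*

Abbreviated title: NONNEGATIVE UNBIASED VARIANCE ESTIMATION

AMS 2020 subject classification: Primary 62J10; 62F10; Secondary 62F12.

Key words and phrases: Variance components; MINQUE; Cramér–Rao bound; Stein's identity; phase retrieval.

## SUMMARY

In a normal linear model, we study unbiased estimation of a linear function $q$ of the variance components under a nonnegativity constraint, admitting all measurable estimators.

(i) A nonnegative unbiased estimator exists if and only if a quadratic one does.

(ii) Let the number of components be bounded, and let the effective number $m$ of degrees of freedom be at least a fixed positive power of the residual dimension. Then every invariantly estimable $q$ has an exactly unbiased estimator whose variance is within a factor $1+O(1/m)$ of the Cramér–Rao bound of the residual model. This holds uniformly over dispersion matrices of bounded condition number relative to a prior guess. The estimator is nonnegative whenever any nonnegative unbiased estimator exists, although all nonnegative unbiased quadratic forms may be inconsistent. No balance is assumed.

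(iii) If no two nonzero error contrasts are independent throughout the model, then every even, invariant, nonnegative unbiased estimator is a quadratic form. As a consequence, (ii) fails without a restriction on the number of components.

## 1. Introduction and Summary

One would like an estimator of a variance to be unbiased, nonnegative, and efficient. In unbalanced mixed models each of the standard methods gives up part of this. Likelihood estimators are biased. Rao's MINQUE is efficient at a prior guess, but in general not elsewhere, and it can be negative. Pukelsheim (1978, Section 4) added nonnegativity to the constraints of the MINQUE program. The price can be high: when the error variance is to be estimated, a nonnegative unbiased quadratic form can use only the degrees of freedom for pure error, however few these are.

We show that under normality this price is due to the restriction to quadratic forms. Section 2 sets up the program over all measurable estimators and shows that it is feasible exactly when the quadratic program is. Sections 3 and 4 show that the optimal values can be very different.

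Main Theorem 4.2 concerns models with $k$ components, residual dimension $d$, and $m\ge d^\gamma$ effective degrees of freedom, for fixed $k$ and $\gamma>0$. For ordinary variance components it suffices that the smallest eigenvalue of the coefficient matrix of the normalized MINQUE equations be at least $d^\gamma$. We construct one estimator which is unbiased at every parameter point, and nonnegative at every sample point if the program is feasible. Its variance is at most $1+C/m$ times the Cramér–Rao bound whenever the true variance ratios are within a fixed factor of the guessed ones. A single degree of freedom for pure error is enough, and the order $1/m$ cannot be improved.

The construction starts from the two-stage MINQUE, cut off where it is not safely positive. Repeated use of Stein's identity makes the resulting bias smaller than a prescribed power of $1/d$. At most $2k$ linear forms, set aside in advance, then remove the remaining bias and absorb the remaining negative values.

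Section 5 characterizes the models in which no such construction is possible because nonnegativity forces quadratic forms. Earlier work is discussed at the ends of the sections.

## 2. The Program and Its Feasibility

**Definitions and Notations 2.1.** (a) Let $Y\sim N(Xb,D)$ in $\mathbb R^n$. The vector $b$ is arbitrary, and $D$ ranges over a nonempty cone $\Theta$ of positive-definite matrices which is open in its linear span $\mathcal V$. The parameter of interest is a linear form $q$ on $\mathcal V$.

(b) Fix a prior guess $D_0\in\Theta$. Choose an $n\times d$ matrix $K$ whose columns form a basis of the nullspace of $X'$, with $K'D_0K=I$; we assume $d\geq1$. The invariant estimators are the functions of
$$y:=K'Y\sim N(0,\Sigma),\qquad \Sigma\in L:=K'\mathcal VK .$$
Put $k:=\dim L$, and note that $I\in L$. Let $L_+$ be the set of positive-definite members of $L$, and $L(\kappa)$ the set of those with condition number at most $\kappa$. Call $q$ *invariantly estimable* if $q(D)$ depends only on $K'DK$. It is then regarded as a member of the dual space $L^*$.

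(c) We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\|\cdot\|$ for the operator norm, and $\|g\|_*:=\max\{g(V):V\in L,\ \|V\|\le1\}$ for $g\in L^*$. The *effective number of degrees of freedom* is
$$m:=\min_{0\ne V\in L}|V|^2/\|V\|^2\in[1,d],\qquad\text{and}\qquad \eta:=m^{-1/2}.$$

(d) For $q\in L^*$ and $\Sigma\in L_+$, the Cramér–Rao bound is
$$\mathrm{CR}(\Sigma):=\max_{0\neq V\in L}\ 2q(V)^2/\operatorname{tr}[(\Sigma^{-1}V)^2].$$
The MINQUE at $\Sigma$ is $y'A(\Sigma)y$, where $A(\Sigma)$ is the unique matrix in $\Sigma^{-1}L\Sigma^{-1}$ with $\operatorname{tr}A(\Sigma)V=q(V)$ for all $V\in L$.

**Remarks 2.2.** (a) Suppose $D=\sum\sigma_j^2U_j$ with nonnegative-definite $U_j$, and $D_0=\sum\alpha_jU_j$ with $\alpha_j>0$. The matrices $W_j:=\alpha_jK'U_jK$ sum to $I$, so that $\|\sum\theta_jW_j\|\le\max|\theta_j|$. Hence $m$ is at least the smallest eigenvalue of the MINQUE matrix $(\operatorname{tr}W_iW_j)$. Also, $\Sigma\in L(\kappa)$ whenever the ratios $\sigma_j^2/\alpha_j$ differ from each other by a factor of at most $\kappa$.

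(b) The variable $y'A(\Sigma)y-q(\Sigma)$ is a score at $\Sigma$, with variance $\mathrm{CR}(\Sigma)$. The likelihood ratio is differentiable in $L^2$, so that scores are uncorrelated with square integrable unbiased estimators of zero. Thus every unbiased $T(y)$ satisfies
$$\operatorname{Var}_\Sigma T=\mathrm{CR}(\Sigma)+E_\Sigma\big(T-y'A(\Sigma)y\big)^2. \tag{2.1}$$

(c) If $T(Y)$ is unbiased but not invariant, then still $\sup_b\operatorname{Var}_{b,D}T\ge\mathrm{CR}(K'DK)$. To see this, average over $b\sim N(0,tI)$, apply the information inequality to $N(0,D+tXX')$, and use $(D+tXX')^{-1}\to K(K'DK)^{-1}K'$ as $t\to\infty$.

Our program is

> (NUE) Minimize $\operatorname{Var}_\Sigma T$ subject to $T=T(y)$ Borel, $T$ unbiased for $q$, and $T\ge0$.

With $\Sigma=I$ and the further constraint $T=y'Ay$, this is the program (BNE) of Pukelsheim (1978), weighted by $D_0$.

**Lemma 2.3.** *Every nonzero $q\in L^*$ has a representation*
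$$q=\sum_{i=1}^r\iota_iq_i,\qquad q_i(V)=a_i'Va_i,\qquad \sum_i|a_i|^2=\|q\|_*, \tag{2.2}$$
*with $r\le k$, $\iota_i=\pm1$ and $a_i\ne0$. If $q\ge0$ on $L_+$, then all $\iota_i=1$.*

*Proof.* Since $\|V\|=\max_{|a|=1}|a'Va|$, the unit ball of $\|\cdot\|_*$ is the convex hull of the compact set of forms $V\mapsto\pm a'Va$, $|a|=1$. By Carathéodory's theorem, each boundary point is a convex combination of at most $k$ of these. If $q\ge0$ on $L_+$, then applying $q$ to $\|V\|I\pm V$ gives $\|q\|_*=q(I)=\sum\iota_i|a_i|^2$. □

**Existence Theorem 2.4.** *For a linear form $q$ on $\mathcal V$ the following are equivalent:*

1. *some nonnegative Borel function $T(Y)$ is unbiased for $q$;*
2. *$q$ is invariantly estimable, and $q\ge0$ on $L_+$;*
3. *some nonnegative-definite form $y'Ay$ is unbiased for $q$.*

*Proof.* Lemma 2.3 gives (2) ⇒ (3), and (3) ⇒ (1) is trivial.

Assume (1). As $\Theta$ is a cone, $T(Y)e^{-c|Y|^2}$ is Lebesgue integrable for every $c>0$. So the expectation of $T$ under $N(0,D+tXX')$ is real analytic on the convex open set of those $(D,t)\in\mathcal V\times\mathbb R$ for which $D+tXX'$ is positive-definite. Averaging over $b\sim N(0,tI)$ shows that this expectation equals $q(D)$ for $D\in\Theta$ and $t>0$. It therefore does so on the whole set.

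If $K'DK$ is positive-definite, then so is $D+tXX'$ for large $t$, whence $q(D)\ge0$. If $K'VK=0$, this applies to $D_0+cV$ for every real $c$, and so $q(V)=0$. □

We call such a $q$ *nonnegatively estimable*. The between-groups variance of a one-way random model is not of this kind, and Theorem 2.4 says that nonquadratic estimators do not change that.

For MINQUE see Rao (1971) and Rao & Kleffe (1988). The quadratic existence problem was studied by LaMotte (1973). The equivalence of (2) and (3) is due to Pukelsheim (1981); see also Mathew (1984).

## 3. Approximate Solutions

In this section fix $\gamma>0$ and $\kappa\ge1$, and assume $m\ge d^\gamma$. Constants $C$ and $O(\cdot)$-terms depend only on $k,\kappa,\gamma$, and on any index that is displayed. We assume $d\ge d_0(k,\kappa,\gamma)$, so that $\eta$ is as small as needed. Normalize $\|q\|_*=1$ and fix a representation (2.2). Put
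$$\varepsilon:=d^{-4},\qquad\delta:=d^{-9},\qquad N:=\lceil 2(k+11)/\gamma\rceil,\qquad\text{so that}\qquad \eta^N\le d^{-k-2}\delta. \tag{3.1}$$

We first set a few linear forms aside. Write $x_i:=a_i'y$.

**Splitting Lemma 3.1.** *There are unit vectors $w_1,\dots,w_k$ and a subspace $Z\subset\mathbb R^d$ with the following properties. Let $\xi_j:=w_j'y$ and $\ell_j(V):=w_j'Vw_j$. Let $z$ be the orthogonal projection of $y$ onto $Z$, and $\bar V$ the compression of $V$ to $Z$.*

*(a) Under every $\Sigma\in L_+$, the $k+2$ variables $(x_1,\dots,x_r),\ \xi_1,\dots,\xi_k,\ z$ are independent.*

*(b) Every $e\in L^*$ has a unique expansion $e=\sum_j e^{(j)}\ell_j$, and $|e^{(j)}|\le d^k\|e\|_*$.*

*(c) For $\Sigma\in L(\kappa)$ and $V\in L$,*
$$\operatorname{tr}[(\bar\Sigma^{-1}\bar V)^2]\ge(1-C\eta^2)\operatorname{tr}[(\Sigma^{-1}V)^2].$$

*Proof.* An orthogonal projector $\Pi$ of corank at most $2k^2$ satisfies, for symmetric $V$,
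$$|\Pi V\Pi|^2\ge|V|^2-2|(I-\Pi)V|^2\ge|V|^2-4k^2\|V\|^2. \tag{3.2}$$
Given $w_1,\dots,w_{j-1}$, let $Z_j$ be the orthogonal complement of
$$La_1+\dots+La_r+Lw_1+\dots+Lw_{j-1}.$$
Its codimension is at most $2k^2$. For $j\le k$, choose $V\in L$ with $|V|=1$ and $\ell_1(V)=\dots=\ell_{j-1}(V)=0$. By (3.2), the compression of $V$ to $Z_j$ has Euclidean norm at least $1/2$. So there is a unit vector $w_j\in Z_j$ with $|w_j'Vw_j|\ge1/(2\sqrt d)$. Finally put $Z:=Z_{k+1}$. The variables in (a) are jointly normal and uncorrelated.

In the norm dual to $|\cdot|$, each $\ell_j$ has length at most $1$, and distance at least $1/(2\sqrt d)$ from the span of its predecessors. The length of $e$ is at most $\|e\|_*$. Cramer's rule and Hadamard's inequality give $|e^{(j)}|\le(2\sqrt d)^k\|e\|_*$, which proves (b).

For (c), apply (3.2) to $\tilde V=\Sigma^{-1/2}V\Sigma^{-1/2}$ and the projector onto $\Sigma^{1/2}Z$, noting that $\|\tilde V\|\le\kappa\eta|\tilde V|$. □

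The rest of this section uses only $z\sim N(0,\bar\Sigma)$. By (c) with $\Sigma=I$, there is a basis $V_1,\dots,V_k$ of $L$ whose compressions are orthonormal, and $\|V_j\|\le2\eta$. For $g\in L^*$ let $s(g)$ be the length of the vector $(g(V_j))_j$. Since $|\bar V|\le\sqrt d\,\|V\|$,
$$d^{-1/2}\|g\|_*\le s(g)\le2\sqrt k\,\eta\|g\|_*. \tag{3.3}$$

For $S\in L_+$ define
$$J_{ij}:=\operatorname{tr}\bar S^{-1}\bar V_i\bar S^{-1}\bar V_j,\qquad c:=J^{-1}(g(V_j))_j,\qquad A_g(S):=\sum_jc_j\bar S^{-1}\bar V_j\bar S^{-1},$$
$$v_j:=\bar V_jz,\qquad p_j:=\bar V_j\bar S^{-1}z,\qquad u_j:=z'\bar S^{-1}\bar V_j\bar S^{-1}z-\operatorname{tr}\bar S^{-1}\bar V_j .$$
Then $z'A_g(S)z$ is the MINQUE of $g$ at $S$ based on $z$. We have $\|J^{-1}\|\le\|S\|^2$, and
$$\operatorname{tr}A_g(S)\bar V=g(V)\quad(V\in L),\qquad z'A_g(S)z=g(S)+c'u. \tag{3.4}$$

Unless another argument is displayed, $S$ is from now on the pilot estimate
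$$S=S(z):=\sum_j(z'\bar V_jz)V_j .$$
Where $S\in L_+$, put $\tau_g(z):=z'A_g(S)z$. This two-stage MINQUE is homogeneous of degree 2 in $z$. Also put $\omega(z):=|z|^2/\dim Z$. Because $I\in L$, this equals $\operatorname{tr}\bar S/\dim Z$.

Define a cutoff by
$$\psi(z):=\psi_0(\omega)\ \psi_1(S/\omega)\ \psi_2\Big(\sum_j\big(|v_j|^2/\omega+\omega|p_j|^2\big)\Big)\ \psi_3(\eta^2\omega^2|u|^2),$$
and by $\psi:=0$ where $S\notin L_+$. The factors are smooth, with values in $[0,1]$, and are chosen as follows.

- $\psi_0$ is not identically zero, and is supported in $[1,4]$.
- $\psi_1$ equals $1$ on the matrices of $L$ with spectrum in $[1/(2\kappa),2\kappa]$. It vanishes unless the spectrum lies in $[1/(3\kappa),3\kappa]$.
- $\psi_2$ equals $1$ on $[0,4k\kappa^3]$ and vanishes beyond $8k\kappa^3$.
- $\psi_3$ equals $1$ on $[0,\beta^2/4]$ and vanishes beyond $\beta^2$, where $\beta:=1/(108\sqrt k\,\kappa^3)$.

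By John's theorem, $L$ carries a Euclidean norm with $\|V\|\le|V|_E\le\sqrt k\|V\|$. Mollifying in this norm, we obtain $\psi_1$ with derivative bounds, relative to $\|\cdot\|$, that depend only on $k$, $\kappa$ and the order of the derivative.

The last three factors of $\psi$ are invariant under $z\mapsto\lambda z$. So there is a constant $c_*>0$, depending only on $N$ and $\psi_0$, such that $\chi:=c_*\psi^N$ satisfies
$$\chi^\sharp(z):=\int_0^\infty\chi(z/\lambda)\frac{d\lambda}\lambda=(\psi_1\psi_2\psi_3)^N\in[0,1]. \tag{3.5}$$

For a suitable constant $C_0$, the compact support of $\psi$ lies in the open set $\Omega$ on which the spectrum of $S$ is in $(1/C_0,C_0)$ and all $|v_j|$, $|p_j|$, $\eta|u_j|$ are less than $C_0$. Say that a smooth function $f$ from $\Omega$ to a normed space has *order* $M$ if, for each $l\ge0$, its $l$th derivative has norm at most $C_lM\eta^l$ as a multilinear map. Orders multiply under bounded multilinear operations. Matrices are measured here in the operator norm, and members of $L^*$ in $\|\cdot\|_*$.

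**Lemma 3.2.** *The functions $v_j$, $S$, $\bar S^{-1}$, $J^{-1}$, $p_j$, $\eta u_j$ and $\psi$ have order $1$.*

*Proof.* All are bounded on $\Omega$. The derivatives in a direction $h\in Z$ are
$$Dv_j[h]=\bar V_jh,\qquad DS[h]=2\sum_i(v_i'h)V_i,\qquad Dp_j[h]=\bar V_j\bar S^{-1}\tilde h,$$
$$Du_j[h]=2p_j'\bar S^{-1}\tilde h+2\sum_i(v_i'h)J_{ij},\qquad\text{where }\ \tilde h:=h-2\sum_i(v_i'h)p_i .$$
Since $|\bar V_j|=1$, the matrix $J$ is a bounded quadratic function of $\bar S^{-1}$. Now use $\|V_j\|\le2\eta$ and the rule for differentiating an inverse. The derivative of each of the first six functions is then $\eta$ times a polynomial in these six, with bounded multilinear coefficients. Induction on $l$ proves the assertion for them. Since $\omega$ is a linear function of $S$ of norm one, the chain rule proves it for $\psi$. □

**Correction Lemma 3.3.** *For $g\in L^*$ there are smooth even functions $R_g:Z\to\mathbb R$ and $e_g:Z\to L^*$, linear in $g$ and vanishing unless $1\le\omega\le4$, such that:*

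*(a) $E_\Sigma R_g=g(\Sigma)E_\Sigma\chi+E_\Sigma\,e_g(\Sigma)$ for all $\Sigma\in L_+$;*

*(b) $|R_g-\chi\tau_g|\le C\eta\,s(g)$, $\ |R_g|\le C\|g\|_*$, and $\|e_g\|_*\le C\eta^{2N}\|g\|_*$;*

*(c) if $g\ge0$ on $L_+$, then $R_g\ge-C\eta^N\|g\|_*$.*

*Proof.* We use Stein's identity $E_\Sigma\,z'F(z)=E_\Sigma\operatorname{div}(\bar\Sigma F)$ for smooth, compactly supported $F:Z\to Z$.

I. Take $F=\chi A_g(S)z$. By (3.4),
$$E_\Sigma\,\chi\tau_g=g(\Sigma)E_\Sigma\chi+E_\Sigma f_1(\Sigma), \tag{3.6}$$
where
$$f_1(V):=(\nabla\chi)'\bar VA_gz+2\chi\sum_iv_i'\bar V(\partial_iA_g)z ,$$
and $\partial_i$ is the derivative with respect to $S$ in the direction $V_i$. Here
$$A_gz=\bar S^{-1}\sum_jc_jp_j,$$
$$(\partial_iA_g)z=\bar S^{-1}\sum_j\big[(\partial_ic_j)p_j-c_j\bar V_i\bar S^{-1}p_j-c_j\bar V_j\bar S^{-1}p_i\big].$$
Moreover $\partial_ic=-J^{-1}(\partial_iJ)c$, and $\partial_iJ$ has order $\eta$. So the two displayed vectors have orders $s(g)$ and $\eta s(g)$, respectively. It follows that $f_1$ is $\psi^{N-1}$ times a function of order $\eta s(g)$.

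II. Let $f:Z\to L^*$ be smooth with compact support, and take $F=\sum_jf(V_j)v_j$. Then $z'F=f(S)$. Since the $\bar V_j$ are orthonormal, Stein's identity gives
$$E_\Sigma f(S)=E_\Sigma f(\Sigma)+E_\Sigma(\mathcal Nf)(\Sigma),\qquad (\mathcal Nf)(V):=\sum_j(\bar Vv_j)'\nabla\big(f(V_j)\big). \tag{3.7}$$
Suppose $f$ is $\psi^l$ times a function of order $M$, with $l\ge1$. Then $\mathcal Nf$ is $\psi^{l-1}$ times a function of order $\eta^2M$. One factor $\eta$ comes from $\|V_j\|$, and the other from the gradient. Defining $f_{l+1}:=-\mathcal Nf_l$, we get
$$\|f_l\|_*\le C\eta^{2l-1}s(g)\psi^{N-l}\le C\eta^{2l}\psi^{N-l}\|g\|_*\qquad(1\le l\le N). \tag{3.8}$$

III. Put
$$R_g:=\chi\tau_g-\sum_{l=1}^{N-1}f_l(S),\qquad e_g:=f_N .$$
By (3.7) the expectations of the sum telescope, and (3.6) yields (a).

On the support of $\psi$, (3.3) and the choice of $\beta$ give
$$|c'u|\le(3\kappa\omega)^2\cdot2\sqrt k\,\eta\|g\|_*\cdot\frac{\beta}{\eta\omega}=\frac{\omega\|g\|_*}{6\kappa}. \tag{3.9}$$
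Hence $|\tau_g|\le C\|g\|_*$ there, by (3.4). Together with (3.8) this proves (b).

IV. Let $g\ge0$ on $L_+$. On the support of $\psi$ we have $g(S)\ge\omega g(I)/(3\kappa)$, and $g(I)=\|g\|_*$. By (3.4) and (3.9),
$$\chi\tau_g\ge c_*\psi^N\|g\|_*/(6\kappa).$$
Where $\psi\ge\eta$, (3.8) bounds $\sum_l|f_l(S)|$ by $C\eta\psi^N\|g\|_*$, so that $R_g\ge0$ for small $\eta$. Where $\psi<\eta$, it bounds the same sum by $C\eta^N\|g\|_*$. This proves (c). □

The identity used is that of Stein (1981). Iterated bias correction by a truncated Neumann series is a known device; see Koltchinskii & Zhilova (2021) for smooth functionals in normal models. Producing locally supported unbiased estimators of zero by differentiating a cutoff goes back to Wijsman (1958), in the setting of exponential families.

## 4. Exact Solutions and Their Efficiency

Two small defects remain: the bias term $e_g$ and the negative part of $R_g$. Keeping the assumptions of Section 3, we remove the first by means of the $\xi_j$. The multipliers have to be bounded, for otherwise they would create large negative values.

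Let $h$ be the odd function with $h(t)=t$ on $[0,d]$ and $h(t)=\max\{0,d-\delta(t-d)\}$ for $t\ge d$. Let $\dot h$ be an even version of its derivative, with values $1$, $-\delta$, $0$. Put
$$\phi:=\prod_j\dot h(\xi_j),\qquad \rho_j:=\xi_jh(\xi_j)\prod_{l\ne j}\dot h(\xi_l),\qquad H_i:=\phi R_{q_i}(z)-\sum_j\rho_j\,e_{q_i}^{(j)}(z).$$

**Lemma 4.1.** *For all $\Sigma\in L_+$ we have $E_\Sigma H_i=q_i(\Sigma)E_\Sigma(\phi\chi)$. Moreover, $H_i$ vanishes unless $1\le\omega\le4$, and*
$$|H_i-\phi R_{q_i}|\le C\delta|a_i|^2,\qquad -C\delta|a_i|^2\le H_i\le C|a_i|^2 .$$

*Proof.* Stein's identity and the independence of the $\xi_j$ give $E_\Sigma\rho_j=\ell_j(\Sigma)E_\Sigma\phi$. As $z$ is independent of the $\xi_j$, the sum in $H_i$ has expectation $E_\Sigma\phi\cdot E_\Sigma e_{q_i}(\Sigma)$. This cancels the bias term of Lemma 3.3(a).

We have $|\rho_j|\le2d^2/\delta$ and $\|q_i\|_*=|a_i|^2$. By Lemmas 3.1(b) and 3.3(b), and by (3.1), the sum is bounded in absolute value by
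$$Cd^{k+2}\eta^{2N}|a_i|^2/\delta\le C\delta|a_i|^2 .$$
The remaining bounds follow from $-\delta\le\phi\le1$ and $-C\delta|a_i|^2\le R_{q_i}\le C|a_i|^2$. □

The second defect is absorbed by the $x_i$.

**Main Theorem 4.2.** *For every $k\ge1$, $\kappa\ge1$ and $\gamma>0$ there is a constant $C$ with the following property. Consider any normal model as in 2.1 with $\dim L=k$ and $m\ge d^\gamma$, and any invariantly estimable $q$. Then there is a Borel estimator $T(y)$, with $T(\lambda y)=\lambda^2T(y)$ for real $\lambda$, such that:*

*(a) $E_\Sigma T=q(\Sigma)$ for all $\Sigma\in L_+$;*

*(b) $T\ge0$ everywhere, if $q$ has any nonnegative unbiased estimator;*

*(c) $\operatorname{Var}_\Sigma T\le(1+C/m)\,\mathrm{CR}(\Sigma)$ for all $\Sigma\in L(\kappa)$.*

*Proof.* We may assume $\|q\|_*=1$. Under the hypothesis of (b), all $\iota_i$ in (2.2) equal $1$, by Theorem 2.4 and Lemma 2.3.

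If $d<d_0$, take $T=\sum\iota_ix_i^2$. Its variance is at most $2\|\Sigma\|^2$, while $\mathrm{CR}(\Sigma)\ge2/(d\|\Sigma^{-1}\|^2)$. The ratio is at most $\kappa^2d\le\kappa^2d_0^2/m$. So let $d\ge d_0$.

I. *Definition and unbiasedness.* With $\varepsilon_i:=\varepsilon|a_i|$, define
$$G_i(y):=1\{|x_i|>\varepsilon_i\}\,\big[H_i-\phi\chi\,|x_i|(|x_i|-\varepsilon_i)\big],$$
$$T_i(y):=x_i^2+\int_0^\infty\lambda^2G_i(y/\lambda)\frac{d\lambda}\lambda,\qquad T:=\sum_i\iota_iT_i. \tag{4.1}$$
The integrand vanishes unless $\lambda_0\le\lambda\le2\lambda_0$, where $\lambda_0:=\sqrt{\omega(z)}/2$. The integral of its absolute value is at most $C(\omega|a_i|^2+x_i^2)$. Clearly $T$ is even and homogeneous of degree 2.

Stein's identity for the function $\operatorname{sign}(t)(|t|-\varepsilon_i)_+$ gives
$$E_\Sigma\,|x_i|(|x_i|-\varepsilon_i)_+=q_i(\Sigma)\,P_\Sigma(|x_i|>\varepsilon_i).$$
Since $x_i$ is independent of $(H_i,\phi\chi)$, Lemma 4.1 shows that $E_\Sigma G_i=0$ for all $\Sigma\in L_+$. Apply this to $\Sigma/\lambda^2$ and use Fubini's theorem to obtain (a).

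II. *Nonnegativity.* We show that each $T_i\ge0$. If $z=0$ or $|x_i|\le\lambda_0\varepsilon_i$, the integral in (4.1) vanishes. Otherwise, since $\phi\le1$, we have for $\lambda_0\le\lambda\le2\lambda_0$
$$\lambda^2G_i(y/\lambda)\ge-C\delta\lambda_0^2|a_i|^2-\chi(z/\lambda)\,|x_i|(|x_i|-\lambda_0\varepsilon_i).$$
Integrating and using $\chi^\sharp\le1$, we get
$$T_i\ge\lambda_0\varepsilon_i|x_i|-C\delta\lambda_0^2|a_i|^2\ge\lambda_0^2|a_i|^2(d^{-8}-Cd^{-9})\ge0 .$$
This proves (b).

III. *A maximal inequality.* Fix $\Sigma\in L(\kappa)$. By homogeneity we may assume $\operatorname{tr}\bar\Sigma=\dim Z$, so that the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$. Put $s:=s(q)$. Write $W=O_*(M)$ if $(E_\Sigma|W|^t)^{1/t}\le C_tM$ for every $t\geq1$.

Let $\mathcal B:=\{U\in L:|U-\Sigma|_E\le1/(10\kappa)\}$. Suppose $B$ is a smooth map from $\mathcal B$ to the symmetric operators on $Z$, with $|B(U)|\le M$ and $|DB(U)[V]|\le M\|V\|$. Then
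$$\sup_{U\in\mathcal B}\big|z'B(U)z-\operatorname{tr}\bar\Sigma B(U)\big|=O_*(M). \tag{4.2}$$
Indeed, a centered normal quadratic form with matrix $B$ is $O_*(|B|)$. For $t>k$, Morrey's inequality states that $\sup|f|^t\le C_t\int_{\mathcal B}(|f|^t+|\nabla f|^t)$ on the $k$-dimensional ball $\mathcal B$. Taking expectations gives (4.2).

IV. *The typical event.* We have $S-\Sigma=\sum\Delta_jV_j$ with
$$\Delta_j=z'\bar V_jz-\operatorname{tr}\bar\Sigma\bar V_j=O_*(1).$$
Hence $|\omega-1|\le\|S-\Sigma\|=O_*(\eta)$. On the event $S\in\mathcal B$ we have $0.9\le\omega\le1.1$ and $\psi_1(S/\omega)=1$. On the same event, (4.2) has three consequences.

First, take $B(U)=\bar V_j^2$ and $B(U)=\bar U^{-1}\bar V_j^2\bar U^{-1}$, with $M=C\eta$. This gives
$$|v_j|^2\le\kappa+O_*(\eta),\qquad|p_j|^2\le2\kappa^3+O_*(\eta).$$

Second, take $B(U)=\bar U^{-1}\bar V_j\bar U^{-1}$, with $M=C$. This gives
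$$u_j=\big(z'B(S)z-\operatorname{tr}\bar\Sigma B(S)\big)-\sum_iJ_{ij}\Delta_i=O_*(1).$$

Third, take $B(U)=\partial_jA_q(U)$, with $M=C\eta s$. Here $\operatorname{tr}\bar\Sigma B(U)=0$, by differentiation of the first identity in (3.4). The mean value theorem along the segment from $\Sigma$ to $S$ yields
$$|\tau_q-z'A_q(\Sigma)z|\le\sum_j|\Delta_j|\sup_{U\in\mathcal B}|z'\partial_jA_q(U)z|=O_*(\eta s). \tag{4.3}$$

Let $\mathcal G$ be the event that $S\in\mathcal B$, $\chi^\sharp=1$, all $|\xi_j|\le d/4$, and all $|x_i|>2\varepsilon_i$. By the preceding estimates and Markov's inequality, the first three requirements fail with probability at most $C_t\eta^t$ for every $t$. The last fails with probability at most $C\varepsilon$, because $\operatorname{Var}x_i\ge|a_i|^2/\kappa$. Since $\eta\le d^{-\gamma/2}$,
$$P_\Sigma(\mathcal G^c)\le Cd^{-4}.$$

V. *The variance.* On $\mathcal G$, for $\lambda_0\le\lambda\le2\lambda_0$, the indicator and the factor $\phi$ in $G_i(y/\lambda)$ both equal $1$. Since $\chi^\sharp=1$, the terms $x_i^2$ in (4.1) cancel, and Lemma 4.1 gives
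$$T_i=\int_0^\infty\lambda^2R_{q_i}(z/\lambda)\frac{d\lambda}\lambda+O(\delta+\varepsilon|x_i|).$$
Now $\sum\iota_iR_{q_i}=R_q$. By Lemma 3.3(b) and the homogeneity of $\tau_q$,
$$T=\tau_q(z)+O\Big(\eta s+\delta+\varepsilon\sum_i|x_i|\Big)\qquad\text{on }\mathcal G .$$
Both $T$ and $z'A_q(\Sigma)z$ are $O_*(1)$. Using (4.3) on $\mathcal G$ and the Cauchy–Schwarz inequality on $\mathcal G^c$, we find
$$E_\Sigma\big(T-z'A_q(\Sigma)z\big)^2\le C(\eta^2s^2+d^{-2})\le C\eta^2s^2. \tag{4.4}$$
The last step uses $\eta^2\ge1/d$ and (3.3).

The variance of $z'A_q(\Sigma)z$ is the Cramér–Rao bound for the observation $z$. It is at least $2s^2/\kappa^2$, and by Lemma 3.1(c) it is at most $(1+C\eta^2)\mathrm{CR}(\Sigma)$. Thus $s^2\le C\,\mathrm{CR}(\Sigma)$, and (2.1) gives
$$E_\Sigma\big(z'A_q(\Sigma)z-y'A(\Sigma)y\big)^2\le C\eta^2\,\mathrm{CR}(\Sigma).$$
Combining this with (4.4), we obtain $E_\Sigma(T-y'A(\Sigma)y)^2\le C\eta^2\mathrm{CR}(\Sigma)$. A second application of (2.1) proves (c). □

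**Examples 4.3.** (a) *One degree of freedom for pure error.* Let $\Sigma=\theta_0I+\theta_1V$ with $V=\operatorname{diag}(0,I_\nu,2I_\nu)$, and let $q=\theta_0$. The matrix of a nonnegative unbiased quadratic form satisfies $\operatorname{tr}AV=0$ and $\operatorname{tr}A=1$. So the only feasible solution of (BNE) is $y_1^2$, whose variance is $2\theta_0^2$ for every $\nu$.

On the other hand, $\theta_0=2(\theta_0+\theta_1)-(\theta_0+2\theta_1)$. This shows that $m\ge\nu/5$, and that $\mathrm{CR}(\Sigma)=O(\theta_0^2/\nu)$ on $L(\kappa)$. Theorem 4.2 supplies a nonnegative unbiased estimator which attains this bound up to a factor $1+O(1/\nu)$. The ratio of the optimal values of (BNE) and (NUE) therefore grows in proportion to the sample size.

(b) *The order $1/m$ is best possible*, even without nonnegativity. In (a), give the eigenvalue $0$ multiplicity $\nu$ as well, so that $\nu\le m\le3\nu$. Let $M_0,M_1,M_2$ be the three mean squares, with expectations $\mu_j=\theta_0+j\theta_1$. Then
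$$y'A(\Sigma)y=M_0-\frac{\mu_0^2}{\mu_0^2+4\mu_1^2+\mu_2^2}\,(M_0-2M_1+M_2).$$
The laws belonging to $\Sigma_1=I$ and $\Sigma_2=I+\nu^{-1/2}V$ are mutually contiguous, and $\nu\,y'(A(\Sigma_1)-A(\Sigma_2))y$ has a nondegenerate normal limit. Suppose an unbiased $T$ had variance $(1+o(1/m))\mathrm{CR}$ at both points. By (2.1) and contiguity, $\nu(T-y'A(\Sigma_i)y)$ would tend to zero in probability under $\Sigma_1$ for both $i=1,2$. This is a contradiction.

Under the quadratic subspace condition of Seely (1971), one quadratic form is efficient everywhere. Pukelsheim (1981) showed that it is then nonnegative whenever nonnegative unbiased quadratic estimation is possible. Theorem 4.2 is an asymptotic version of this dichotomy which needs no algebraic structure.

For general models, the earlier methods known to us relax one of the three requirements. Hartung (1981) keeps nonnegativity and minimizes the bias. The likelihood estimators studied by Miller (1977) and Jiang (1996) are in general biased in finite samples. The program (BNE) gives up efficiency.

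## 5. Rigidity

The construction above needs linear forms that are independent throughout the model. Without them there is essentially nothing beyond quadratic forms. Replacing $T$ by its *even part* $\frac12(T(y)+T(-y))$ preserves unbiasedness and nonnegativity, and does not increase the variance.

**Rigidity Theorem 5.1.** *For the model $y\sim N(0,\Sigma)$, $\Sigma\in L_+$, the following are equivalent:*

1. *there are no nonzero vectors $a,w$ with $a'Vw=0$ for all $V\in L$;*
2. *for every $q\in L^*$, the even part of every nonnegative unbiased estimator of $q$ is almost everywhere a quadratic form.*

*In this case an optimal solution of (BNE) is also optimal for (NUE) at $\Sigma=I$.*

*Proof.* If (1) fails for unit vectors $a,w$, then $|y|^2+\sin(a'y)\sin(w'y)$ is even, nonnegative, and unbiased for $\operatorname{tr}\Sigma$. It is not quadratic, so (2) fails.

Assume (1), and let $T\ge0$ be even and unbiased for $q$. The equation $E_{\lambda^2I}T=\lambda^2q(I)$ bounds the integral of $T$ over the ball of radius $\lambda$ by a multiple of $\lambda^{d+2}$. So $T-y'A(I)y$ is a tempered distribution. Its Fourier transform $\Lambda$ is even, and
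$$\Lambda\big(e^{-t'\Sigma t/2}\big)=0\qquad\text{for }\Sigma\in L_+ .$$
By analytic continuation this also holds for $\Sigma\in L_++iL$.

Let $Q(t)$ be the orthogonal projection of $tt'$ onto $L$, so that $\operatorname{tr}VQ(t)=t'Vt$ for $V\in L$. Given $F\in C_c^\infty(L)$, Fourier inversion of $U\mapsto F(U)e^{\operatorname{tr}U/2}$ yields
$$F(Q(t))=\int_L\Phi(V)\,e^{-t'(I+iV)t/2}\,dV$$
with a Schwartz function $\Phi$. The Schwartz seminorms of the exponential grow polynomially in $V$, so the integral converges in Schwartz space. Therefore $\Lambda(F\circ Q)=0$.

If $Q(t_1)=Q(t_2)$, then $(t_1-t_2)'V(t_1+t_2)=0$ for all $V\in L$, and (1) gives $t_1=\pm t_2$. Condition (1) also says that the derivative of $Q$ is injective at every $t\ne0$. Finally, $\operatorname{tr}Q(t)=|t|^2$. So $Q$ induces a proper embedding of $(\mathbb R^d\setminus\{0\})/\pm$ into $L\setminus\{0\}$. Every even test function supported away from the origin thus has the form $F\circ Q$.

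It follows that $\Lambda$ is supported at the origin, and that $T$ is almost everywhere an even polynomial. Unless $T=0$, its leading homogeneous part is nonnegative and has positive expectation. The equation $E_{\lambda^2I}T=\lambda^2q(I)$ now forces the degree to be 2 and the constant term to vanish. □

**Counterexample 5.2.** *For all large $d$ there is a model with $k=2d+1$ and $m\ge c_0d$, where $c_0>0$ is absolute, and a nonnegatively estimable $q\neq0$, such that every nonnegative unbiased estimator has $\operatorname{Var}_IT\ge m\,\mathrm{CR}(I)$.*

*Proof.* Let $L$ be spanned by $I$ and by $2d$ independent standard normal elements $\Gamma_j$ of the space of symmetric matrices with trace zero.

If $a'Vw=0$ for all $V\in L$, then $a'w=0$. The orthonormal pairs $(a,w)$ form a compact manifold of dimension $2d-3$. At each pair, $(a'\Gamma_jw)_j$ is a nondegenerate normal vector in $\mathbb R^{2d}$. So almost surely it vanishes at no pair, and condition (1) of Theorem 5.1 holds.

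The usual net bounds for normal matrices (Vershynin 2018, Chapter 4) show that, with probability tending to one,
$$\Big\|\sum\theta_j\Gamma_j\Big\|\le C_1\sqrt d\,|\theta|\qquad\text{and}\qquad\Big|\sum\theta_j\Gamma_j\Big|\ge d|\theta|/2\qquad\text{for all }\theta,$$
with an absolute constant $C_1$. As $I$ is orthogonal to the $\Gamma_j$, this gives $m\ge c_0d$. Fix such an $L$.

Map the nonnegative-definite matrices $A$ of trace one to the forms $V\mapsto\operatorname{tr}AV$ on $L$, and let $q$ be an extreme point of the image. Its preimage is a face, and so consists of all such $A$ with range in some subspace. All unit vectors of that subspace have the same value of $Q$, so it is spanned by a single unit vector $a$.

By Theorem 5.1, the even part of any nonnegative unbiased $T$ is $(a'y)^2$. Hence $\operatorname{Var}_IT\ge2$. But $\|q\|_*=1$ gives $\mathrm{CR}(I)\le2/m$. □

**Comments and Previous Work.** Condition (1) of Theorem 5.1 says that the quadratic forms of $L$ determine a vector up to sign. This is real phase retrieval, studied for forms of rank one by Balan, Casazza & Edidin (2006). We are not aware of its earlier use in variance estimation.

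Counterexample 5.2 shows that Theorem 4.2 needs some restriction on $k$. We have not determined how fast $k$ may grow, nor whether $m\ge d^\gamma$ can be weakened to $m\to\infty$. The exact unbiasedness of (4.1) rests on normality. The constants in the proof are large, and no claim is made about the efficiency of this estimator in small samples.
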